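# MINIMAX PROBLEMS AND A PROJECTION THEOREM IN METRIC SPACES OF σ-FINITE HAUSDORFF MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many of the Lipschitz functions $f_1,\dots,f_n$ are typically active at a minimizer of their maximum. Let $X$ be a complete metric space of σ-finite $m$-dimensional Hausdorff measure, and let $n>m$. We show that the problems having a solution with more than $m$ active functions form a Haar null set if and only if $X$ is purely $m$-unrectifiable. The proof rests on an almost everywhere form of the Besicovitch–Federer projection theorem. On every purely $m$-unrectifiable space of this kind there is a Lipschitz map $\Phi:X\to\mathbb R^m$ such that $(\pi+A\Phi)(X)$ is Lebesgue null for every Lipschitz $\pi:X\to\mathbb R^m$ and almost every $m\times m$ matrix $A$. For compact $X$ and $m=1$, a version of the minimax theorem for generic data and almost all constant shifts holds with no assumption on the measure. For $m\ge2$, examples show that σ-finiteness cannot be dropped.

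2020 *Mathematics Subject Classification.* 49J35, 28A75, 30L99, 54E52.

*Key words and phrases.* Active function, Haar null set, minimax problem, projection theorem, purely unrectifiable set.

## 1. Introduction

What separates the minimax problem

$$\hat f(x):=\max\{f_1(x),\dots,f_n(x)\}\to\min,\quad x\in X,$$

from the minimization of one function is that several of the $f_i$ may be *active* at a solution $x$, that is, may satisfy $f_i(x)=\hat f(x)$. For smooth data on $\mathbb R^m$, a tie among $m+1$ functions can survive all small perturbations. See [9] for the classical theory and [11, 21] for generic properties of active sets. Zaslavski [24] found that ties disappear for continuous data with the uniform metric: on any complete metric space, a generic problem has one solution and one active function.

The perturbations which remove ties in [24] are steep, and so the result does not see the geometry of $X$. In this paper perturbations are measured in the Lipschitz norm. We prove that on a complete space of σ-finite measure $\mathcal H^m$, ties among $m+1$ functions are negligible exactly when the space is purely $m$-unrectifiable (Theorem 4.1). In that case they can be removed from every problem within one fixed finite-dimensional family of perturbations.

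The constant shifts for which $m+1$ given functions tie at some point are determined by the image of $X$ under a Lipschitz map into $\mathbb R^m$. We therefore need a projection theorem. The Besicovitch–Federer theorem fails for linear projections in infinite dimensions [4, 10]. Its known substitute is due to Bate [3], with a density hypothesis removed by Bate and Weigt [5]; see also [22]. It says that a purely $m$-unrectifiable set of finite measure has $\mathcal H^m$-null image under a generic 1-Lipschitz map into Euclidean space. Genericity there refers to the *uniform* metric, and the perturbations are not small in the Lipschitz norm.

Theorem 3.1 restores the "almost every" form of the classical theorem, for maps into $\mathbb R^m$ and purely $m$-unrectifiable Borel sets of σ-finite measure in any complete metric space. It also gives genericity in the Lipschitz norm. The proof uses the tangent field theorem of [3, 5].

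For compact spaces and $m=1$, a category version of the characterization needs no hypothesis on the measure (Theorem 5.1). For $m\ge2$ this is false, even for compact spaces of topological dimension one, and even for compact spaces of Hausdorff dimension $m$ (Theorems 6.1 and 6.2).

We now fix the terminology. Throughout, $(X,\rho)$ is a nonempty complete metric space and $m,n$ are natural numbers. Denote by $\mathcal M_n$ the Banach space of bounded Lipschitz maps $f=(f_1,\dots,f_n):X\to\mathbb R^n$ with the norm

$$\|f\|=\max_i\,(\sup|f_i|+\operatorname{Lip}f_i).$$

We identify $f$ with its minimax problem. A *solution* is a minimizer of $\hat f$, and a *local solution* is a local minimizer. A property is *generic* if it holds outside a meagre set. A subset of $\mathcal M_n$ is *Haar null* [8, 13] if it is measurable for every compactly supported Borel probability measure, and one such measure vanishes on all its translates. We write $|E|$ for Lebesgue measure and normalize $\mathcal H^m$ to agree with it on $\mathbb R^m$.

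## 2. Unrectifiable sets and flat functions

A set $S\subset X$ is *purely $m$-unrectifiable* if $\mathcal H^m(S\cap\gamma(D))=0$ for every $D\subset\mathbb R^m$ and every Lipschitz $\gamma:D\to X$. In Euclidean space this means that $S$ meets each $m$-dimensional $C^1$ submanifold in an $\mathcal H^m$-null set [18, Chapter 15]. By Kirchheim's theorem [16], if $X$ is not purely $m$-unrectifiable, then it contains a bi-Lipschitz image of a compact set $D\subset\mathbb R^m$ with $|D|>0$.

A Borel subset of $X$ of σ-finite measure is separable. Up to a null set, it is a countable union of compact sets of finite measure.

The Besicovitch–Federer theorem [18, Theorem 18.1] will be used in the following form. It applies because the kernels of the maps $(u,z)\mapsto u+Az$ form a coordinate chart of the Grassmannian.

**Theorem 2.1.** *Let $Z\subset\mathbb R^m\times\mathbb R^N$ be $\mathcal H^m$-measurable, of σ-finite measure and purely $m$-unrectifiable. Then $|\{u+Az:(u,z)\in Z\}|=0$ for almost every linear $A:\mathbb R^N\to\mathbb R^m$.*

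The next result follows from [3, Theorem 2.11] and [5, Theorem 1.1], as recorded in [5, Section 1.1]. The preprint [5] is not needed when $K$ has positive lower density almost everywhere.

**Theorem 2.2.** *Let $K\subset X$ be compact and purely $m$-unrectifiable, with $\mathcal H^m(K)<\infty$, and let $\pi:X\to\mathbb R^m$ be Lipschitz. There are a Borel set $K_0\subset K$ of full measure and a Borel field of unit vectors $w:K_0\to\mathbb R^m$ such that*

$$\langle w(\gamma(t)),(\pi\circ\gamma)'(t)\rangle=0\quad\text{for a.e. }t\in\gamma^{-1}(K_0)$$

*whenever $D\subset\mathbb R$ is compact and $\gamma:D\to X$ is bi-Lipschitz.*

The conclusion extends to all Lipschitz $\gamma$. Indeed, the set where $(\pi\circ\gamma)'\ne0$ is covered, up to a null set, by countably many compact sets on which $\pi\circ\gamma$, and hence $\gamma$, is bi-Lipschitz.

Call a Lipschitz function $p:K\to\mathbb R$ *$\delta$-flat* if $|(p\circ\gamma)'|\le\delta$ a.e. for every compact $D\subset\mathbb R$ and every 1-Lipschitz $\gamma:D\to K$. The following approximation is a variant of constructions in [3, Section 3] and [1, Section 2].

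**Proposition 2.1.** *Let $K$ be compact, let $0<\delta\le L$, and let $p:K\to\mathbb R$ be $L$-Lipschitz and $\delta$-flat. For each $\eta>0$ there are $s>0$ and an $L$-Lipschitz $q:K\to\mathbb R$ such that $|q-p|\le\eta$ and*

$$|q(x)-q(y)|\le\delta\rho(x,y)\quad\text{whenever }\rho(x,y)\le s.$$

*Proof.* Let $\omega_s(t)=\delta t$ for $t\le s$ and $\omega_s(t)=Lt$ for $t>s$. Set

$$q_s(y)=\inf\Big\{p(x_0)+\sum_{i=1}^l\omega_s(\rho(x_{i-1},x_i)):\ l\ge0,\ x_i\in K,\ x_l=y\Big\}.$$

Then $\min p\le q_s\le p$ and $|q_s(x)-q_s(y)|\le\omega_s(\rho(x,y))$. It suffices to find $s$ with $q_s\ge p-\eta$.

If there is none, then for each $k$ there is a chain $x_0,\dots,x_l$ with

$$p(x_l)-p(x_0)\ge\eta+\delta\ell_k+(L-\delta)\lambda_k.\tag{2.1}$$

Here $\ell_k$ is the total length of its steps, and $\lambda_k$ is the total length of the steps longer than $1/k$. By (2.1) the $\ell_k$ are bounded.

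Parametrize the chain by length, as a 1-Lipschitz map on a finite set $D_k\subset[0,\ell_k]$. Along a subsequence the graphs converge in the Hausdorff metric to the graph of a 1-Lipschitz map $\gamma:D\to K$, with $\min D=0$ and $\max D=\ell=\lim\ell_k$. A compact subset of $[0,\ell]\setminus D$ stays at a positive distance from $D_k$ for large $k$, so it is covered by the intervals of the long steps. Hence $\liminf\lambda_k\ge\ell-|D|$, and (2.1) gives

$$p(\gamma(\ell))-p(\gamma(0))\ge\eta+\delta|D|+L(\ell-|D|).$$

Extend $p\circ\gamma$ affinely across the gaps of $D$ and integrate its derivative. This bounds the left side by $\delta|D|+L(\ell-|D|)$, a contradiction. □

## 3. A projection result

**Theorem 3.1.** *Let $S\subset X$ be a purely $m$-unrectifiable Borel set of σ-finite $\mathcal H^m$ measure. A generic $\Phi\in\mathcal M_m$ has the following properties.*

(i) $|\Phi(S)|=0$.

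(ii) *For every $k$ and every Lipschitz $F:X\to\mathbb R^k$, the set $(F,\Phi)(S)\subset\mathbb R^{k+m}$ is purely $m$-unrectifiable.*

(iii) *For every Lipschitz $\pi:X\to\mathbb R^m$, we have $|(\pi+A\Phi)(S)|=0$ for almost every $m\times m$ matrix $A$.*

The proof splits $S$ into two parts. On one of them every Lipschitz map into $\mathbb R^m$ has a null image. On the other there are $m+1$ functions so independent that no map containing them as components can send a set of positive measure into an $m$-dimensional manifold.

Independence in terms of pointwise Lipschitz constants goes back to Cheeger [6] and Keith [15]. Nondifferentiable and independent functions are built by summing over scales in [2, 19]. We follow that idea, but we need a kind of independence which survives restriction to every subset of positive measure.

Let $\mu$ be the restriction of $\mathcal H^m$ to $S$. For a Lipschitz $u:X\to\mathbb R$, let $|Du|$ be the $\mu$-essential infimum of the family of functions

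$$\sum_i\operatorname{Lip}(u|_{E_i})\,1_{E_i},$$

where $\{E_i\}$ runs over the countable Borel partitions of $S$. An essential infimum is the infimum of a countable subfamily, and any two partitions have a common refinement. Therefore:

(D1) $|Du|\le\operatorname{Lip}(u|_E)$ a.e. on each Borel set $E\subset S$.

(D2) Up to a null set, $\{|Du|<\delta\}$ is covered by countably many Borel sets on which $u$ is $\delta$-Lipschitz.

(D3) $|D(u+v)|\le|Du|+|Dv|$ and $|D(tu)|=|t|\,|Du|$ a.e.

For a Lipschitz $G:X\to\mathbb R^N$ and $v\in\mathbb Q^N$ put $\sigma_G(x,v)=|D\langle v,G\rangle|(x)$. For a.e. $x$ this extends to a seminorm on $\mathbb R^N$. By (D1) and (D3), the defining equality then holds a.e. for each fixed $v\in\mathbb R^N$. Set

$$\kappa_G(x)=\min_{|v|=1}\sigma_G(x,v),\qquad U(G)=\{x\in S:\kappa_G(x)>0\}.$$

Inclusions between such sets are understood up to $\mu$-null sets. Note that

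$$|\kappa_G-\kappa_H|\le\operatorname{Lip}(G-H)\quad\text{a.e.}\tag{3.1}$$

**Proposition 3.1.** *For every Lipschitz $\pi:X\to\mathbb R^m$ we have $|\pi(S\setminus U(\pi))|=0$.*

*Proof.* We may assume that $\pi$ is 1-Lipschitz. Let $E\subset S\setminus U(\pi)$ be a Borel set of finite measure and let $\delta\in(0,1)$. Apply (D2) to a countable dense set of directions. This splits almost all of $E$ into Borel sets $E_i$ on which $\langle w_i,\pi\rangle$ is $\delta$-Lipschitz for some unit vector $w_i$.

Let $T_i$ be the linear map which multiplies $w_i$ by $1/\delta$ and fixes $w_i^\perp$. Then $T_i\pi$ is 2-Lipschitz on $E_i$, so

$$|\pi(E_i)|=\delta\,|T_i\pi(E_i)|\le2^m\delta\,\mu(E_i).$$

Sum over $i$ and let $\delta\to0$. □

**Proposition 3.2.** *For each $N$ there is a Borel set $U_N\subset S$ such that $U(H)\subset U_N$ for all $H\in\mathcal M_N$, and $U(G)=U_N$ for a generic $G\in\mathcal M_N$.*

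*Proof.* We first show that for all $G,H\in\mathcal M_N$,

$$U(G)\cup U(H)\subset U(G+tH)\quad\text{for a.e. }t\in\mathbb R.\tag{3.2}$$

Let $\sigma=\sigma_{(G,H)}$. For fixed $t$ we have $\sigma_{G+tH}(x,v)=\sigma(x,(v,tv))$ for a.e. $x$ and all $v$. For fixed $x$, let $P$ be a linear map on $\mathbb R^{2N}$ whose kernel is the null space of $\sigma(x,\cdot)$, and put $P_1v=P(v,0)$ and $P_2v=P(0,v)$. For a.e. $x\in U(G)\cup U(H)$, one of $P_1,P_2$ is injective. Then some $N\times N$ minor of $P_1+tP_2$ is a nonzero polynomial in $t$, so $P_1+tP_2$ is injective for all but finitely many $t$. Fubini's theorem gives (3.2).

Let $\lambda$ be a finite measure with the same null sets as $\mu$, and let $\beta=\sup\{\lambda(U(G)):G\in\mathcal M_N\}$. The sets $\{G:\lambda(U(G))>\beta-1/k\}$ are open by (3.1) and dense by (3.2). Thus a generic $G$ satisfies $\lambda(U(G))=\beta$. For any such $G$ and any $H$, (3.2) gives $\lambda(U(G)\cup U(H))\le\beta$, that is, $U(H)\subset U(G)$. □

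Pure unrectifiability enters in the next step.

**Proposition 3.3.** *Let $K\subset S$ be compact with $0<\mu(K)<\infty$, let $\pi:X\to\mathbb R^m$ be 1-Lipschitz, and let $c\in(0,1)$. Assume that $\kappa_\pi>c$ a.e. on $K$. Given $\alpha,\eta>0$ and $\delta\in(0,c/4)$, there are a compact set $K'\subset K$ with $\mu(K\setminus K')<\alpha$, a 2-Lipschitz function $g:K'\to[-\eta,\eta]$ and $s>0$ such that:*

(P1) $|g(x)-g(y)|\le2\delta\rho(x,y)$ *whenever* $\rho(x,y)\le s$.

(P2) *Every compact $E\subset K'$ with $\mu(E)\ge\alpha$ contains distinct points $x,y$ with* $|g(x)-g(y)|\ge(c/2)\rho(x,y)$.

*Proof.* Take the field $w$ from Theorem 2.2 and divide the unit sphere into finitely many Borel sets of diameter at most $\delta$. By inner regularity there are disjoint compact sets $K_1,\dots,K_l\subset K_0$ and unit vectors $w_i$ such that $|w-w_i|\le\delta$ on $K_i$ and $K'=\bigcup_{i=1}^lK_i$ satisfies $\mu(K\setminus K')<\alpha$. The function $p_i=\langle w_i,\pi\rangle$ is $\delta$-flat on $K_i$. We may assume that $\eta$ is smaller than all the distances between the $K_i$.

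By Proposition 2.1 there are $r>0$ and 1-Lipschitz functions $q_i$ on $K_i$, with $|q_i-p_i|\le\eta/2$, which are $\delta$-Lipschitz at distances at most $r$.

We claim that for some $r'>0$, and for all $i$, every compact $E\subset K_i$ with $\mu(E)\ge\alpha/l$ contains points $x,y$ such that

$$r'<\rho(x,y)<r,\qquad|p_i(x)-p_i(y)|>c\rho(x,y).\tag{3.3}$$

Otherwise there are an index $i$ and compact sets $E_k\subset K_i$ with $\mu(E_k)\ge\alpha/l$ which contain no such pair for $r'=1/k$. We may assume that $E_k$ converges to a compact set $E$ in the Hausdorff metric. Every neighborhood of $E$ contains $E_k$ for large $k$, and $\mu(K)<\infty$, so $\mu(E)\ge\alpha/l$. Thus $E$ has a Borel subset of positive measure and diameter less than $r$. By (D1) and $\kappa_\pi>c$, this subset contains points $x,y$ with $|p_i(x)-p_i(y)|>c\rho(x,y)$. For large $k$, nearby points of $E_k$ satisfy (3.3) with $r'=1/k$. This contradiction proves the claim.

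Apply Proposition 2.1 again, with the same $\delta$, to obtain 1-Lipschitz functions $q_i'$ with $|q_i'-p_i|\le\min\{\eta/2,cr'/8\}$. Define $g=q_i'-q_i$ on $K_i$. Then $|g|\le\eta$, the function $g$ is 2-Lipschitz on $K'$, and (P1) holds for small $s$.

If $E$ is as in (P2), then $\mu(E\cap K_i)\ge\alpha/l$ for some $i$. A pair in $E\cap K_i$ satisfying (3.3) gives

$$|g(x)-g(y)|\ge c\rho(x,y)-cr'/4-\delta\rho(x,y)\ge(c/2)\rho(x,y).\qquad\square$$

**Proposition 3.4.** $U_m\subset U_N$ *for every $N$.*

*Proof.* Assume that $\mu(U_m\setminus U_N)>0$. Then there are $K\subset U_m\setminus U_N$, $\pi$ and $c$ as in Proposition 3.3. Put

$$\theta=\frac c{10\sqrt N},\quad\delta_j=2^{-j}\theta,\quad\alpha_j=2^{-j-1}\mu(K),\quad s_0=\operatorname{diam}K.$$

For $j=1,2,\dots$ apply Proposition 3.3 with $\alpha_j$, $\delta_j$ and $\eta_j=\delta_js_{j-1}$. We obtain $K_j'$, $g_j$ and $s_j$, and we may take $s_j\le s_{j-1}/2$. The compact set $K_\infty=\bigcap K_j'$ has positive measure.

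Let $x,y\in K_\infty$ and $s_j<\rho(x,y)\le s_{j-1}$. For $i<j$, (P1) gives $|g_i(x)-g_i(y)|\le2\delta_i\rho(x,y)$. For $i>j$ the same bound follows from $|g_i|\le\delta_is_{i-1}\le\delta_is_j$. Hence

$$\sum_{i\ne j}|g_i(x)-g_i(y)|\le2\theta\rho(x,y).\tag{3.4}$$

Let $e_1,e_2,\dots$ run periodically through the standard basis of $\mathbb R^N$. By (3.4), $G=\sum g_je_j$ is Lipschitz on $K_\infty$. Extend it to an element of $\mathcal M_N$.

Let $v$ be a unit vector and let $E\subset K_\infty$ be compact with $\mu(E)>0$. Choose $j$ with $\alpha_j\le\mu(E)$ and $|\langle v,e_j\rangle|\ge N^{-1/2}$. Take $x,y\in E$ from (P2) for $g_j$. By (P1), $\rho(x,y)>s_j$. Since $|g_j|\le\eta_j$, we also have $\rho(x,y)\le4\eta_j/c\le s_{j-1}$. Thus (3.4) applies, and

$$|\langle v,G(x)-G(y)\rangle|\ge\Big(\frac c{2\sqrt N}-2\theta\Big)\rho(x,y)=3\theta\rho(x,y).$$

By (D2) and inner regularity, $|D\langle v,G\rangle|\ge2\theta$ a.e. on $K_\infty$. Using a countable dense set of unit vectors, we get $K_\infty\subset U(G)\subset U_N$. This contradicts the choice of $K$. □

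**Proposition 3.5.** *Let $N\ge m$, and let $G\in\mathcal M_N$ satisfy $U_m\subset U(G)$. If $N=m$, assume also that $|G(S)|=0$. Then $(F,G)(S)$ is purely $m$-unrectifiable for every Lipschitz $F:X\to\mathbb R^k$.*

*Proof.* On each ball $F$ agrees with a bounded Lipschitz map, so we may assume that $F$ is bounded. Put $H=(F,G)$. Assume that $\mathcal H^m(M\cap H(S))>0$ for an $m$-dimensional $C^1$ submanifold $M$. After shrinking $M$, some linear map $T$ into $\mathbb R^m$ is bi-Lipschitz on $M$. By Propositions 3.1 and 3.2, $|TH(S\setminus U_m)|=0$, so $M\cap H(S\setminus U_m)$ is null. Consequently there are $c>0$ and a compact set $E\subset S$ such that $\kappa_G\ge c$ on $E$ and $Z=M\cap H(E)$ has positive measure.

Let $P$ be the projection onto the last $N$ coordinates. For $\mathcal H^m$-a.e. $z\in Z$, the tangent space satisfies $P(T_zM)\ne\mathbb R^N$. This is clear if $N>m$. If $N=m$, it follows from the area formula, because $P(Z)\subset G(S)$ is null. Choose such a point $z$ all of whose neighborhoods meet $Z$ in positive measure. Let $v$ be a unit vector orthogonal to $P(T_zM)$.

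Given $\delta>0$, the function $\langle v,P\,\cdot\,\rangle$ is $\delta$-Lipschitz on some open neighborhood $W$ of $z$ in $M$. The set $E\cap H^{-1}(W)$ has positive measure, since its image $Z\cap W$ does. By (D1), almost everywhere on this set,

$$c\le|D\langle v,G\rangle|\le\delta\operatorname{Lip}H.$$

This is impossible for small $\delta$. □

*Proof of Theorem 3.1.* By Propositions 3.2 and 3.4 there is $G\in\mathcal M_{m+1}$ with $U_m\subset U(G)$. Proposition 3.5 and Theorem 2.1 give $|(\pi+AG)(S)|=0$ for every $\pi\in\mathcal M_m$ and almost every $A$. Hence the maps satisfying (i) are dense in $\mathcal M_m$. They form a $G_\delta$ set, because $S$ is σ-compact up to a null set and $\pi\mapsto|\pi(K)|$ is upper semicontinuous for compact $K$.

So a generic $\Phi\in\mathcal M_m$ satisfies both (i) and $U(\Phi)=U_m$. Proposition 3.5 with $N=m$ gives (ii), and Theorem 2.1 then gives (iii). □

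## 4. Main results

Let $n>m$. Denote by $\mathcal T_m$ the set of all $f\in\mathcal M_n$ which have a solution with more than $m$ active functions. It is the projection of a closed subset of $\mathcal M_n\times X$, and so it is closed when $X$ is compact. When $X$ is separable, its preimage under any continuous map from a Polish space is analytic. The same is true if "a solution" is replaced by "a point". This justifies the uses of Fubini's theorem below.

Fix the vertices $v_1,\dots,v_{m+1}$ of a regular simplex centered at $0\in\mathbb R^m$, so large that

$$\max_i\langle v_i,u\rangle\ge|u|\quad\text{for all }u\in\mathbb R^m.\tag{4.1}$$

**Proposition 4.1.** *Assume that $X$ is not purely $m$-unrectifiable. Then there is a nonempty open set $\mathcal O\subset\mathcal M_n$ such that, for each $g\in\mathcal O$, we have $g+b\in\mathcal T_m$ for all $b$ in a subset of $\mathbb R^n$ of positive measure.*

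*Proof.* By Kirchheim's theorem and Lipschitz extension, there are a compact set $K\subset X$ and $\pi\in\mathcal M_m$ such that $|\pi(K)|>0$ and $|\pi(x)-\pi(y)|\ge\rho(x,y)$ on $K$. Put

$$d=\min\{\operatorname{dist}(\cdot,K),1\},\qquad C=2\max_i\|\langle v_i,\pi\rangle\|+1.$$

Define $f_i=\langle v_i,\pi\rangle+Cd$ for $i\le m+1$, and $f_i=0$ for $i>m+1$. Let $\mathcal O=\{g:\|g-f\|<1/2\}$, and fix $g\in\mathcal O$.

For $i\le m+1$ we have $\|g_i-Cd\|\le C/2$. Hence, if $y$ is a point of $K$ nearest to $x'\in X$, then

$$g_i(y)\le g_i(x'),\quad i\le m+1.\tag{4.2}$$

For $x,y\in K$, (4.1) gives

$$\max_{i\le m+1}(g_i(y)-g_i(x))\ge|\pi(y)-\pi(x)|/2.\tag{4.3}$$

Let $\psi=(g_i-g_{m+1})_{i\le m}$. Adding (4.3) to the same inequality with $x$ and $y$ exchanged, we find that $|\pi(y)-\pi(x)|\le2|\psi(y)-\psi(x)|$ on $K$. Thus $|\psi(K)|>0$.

It follows that a set of positive measure is formed by the vectors $b$ such that $(b_{m+1}-b_i)_{i\le m}=\psi(x)$ for some $x\in K$, and $b_i\le b_{m+1}-\|g\|-1$ for $i>m+1$. For such $b$ and $x$, the first $m+1$ components of $g+b$ are active at $x$. By (4.2) and (4.3), $x$ is a solution. □

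**Theorem 4.1.** *Let $X$ be a complete metric space of σ-finite $\mathcal H^m$ measure, and let $n>m$. The following are equivalent.*

(a) *$X$ is purely $m$-unrectifiable.*

(b) *There is $\Phi\in\mathcal M_m$ such that, for every $f\in\mathcal M_n$ and almost every affine map $A:\mathbb R^m\to\mathbb R^n$, the problem $f+A\circ\Phi$ has at most $m$ active functions at every point of $X$.*

(c) *$\mathcal T_m$ is Haar null in $\mathcal M_n$.*

(d) *For a generic $f\in\mathcal M_n$, we have $f+b\notin\mathcal T_m$ for almost every $b\in\mathbb R^n$.*

*Proof.* Assume (a), and take $\Phi$ from Theorem 3.1 with $S=X$. For a set $I=\{i_0,\dots,i_m\}$ of $m+1$ indices, define a linear surjection $\Delta_I:\mathbb R^n\to\mathbb R^m$ by $\Delta_Iy=(y_{i_k}-y_{i_0})_{k=1}^m$. Write $A(z)=Bz+b$. If all the indices in $I$ are active for $f+A\circ\Phi$ at some point, then

$$-\Delta_Ib\in(\Delta_If+\Delta_IB\Phi)(X).\tag{4.4}$$

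The linear map $B\mapsto\Delta_IB$ is onto the $m\times m$ matrices. By Theorem 3.1(iii), the set in (4.4) is null for almost every $B$, and then (4.4) fails for almost every $b$. This proves (b).

The map $f\mapsto\Delta_If$ from $\mathcal M_n$ onto $\mathcal M_m$ is continuous and open. By Theorem 3.1(i), a generic $f$ has $|\Delta_If(X)|=0$ for all $I$. Now (4.4) with $B=0$ gives (d).

To pass from (b) to (c), use the image under $A\mapsto A\circ\Phi$ of normalized Lebesgue measure on a ball of affine maps.

Finally, assume that (a) fails. By Proposition 4.1, (d) fails. Let $\mathbb P$ be a compactly supported probability measure on $\mathcal M_n$. After translating it we have $\mathbb P(\mathcal O)>0$, and then

$$\int_{\mathbb R^n}\mathbb P(\mathcal T_m-b)\,db=\int|\{b:g+b\in\mathcal T_m\}|\,d\mathbb P(g)>0.$$

So (c) fails as well. □

A space of σ-finite $\mathcal H^m$ measure is always purely $(m+1)$-unrectifiable. Thus, on such a space, the best bound on the number of active functions at solutions which holds outside a Haar null set is at most $m+1$. It equals $m+1$ exactly when (a) fails.

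Denote by $\mathcal F_m$ the set of all $f\in\mathcal M_n$ with the following property:

(P3) There are $\delta>0$ and a set $I$ of at most $m$ indices such that $f_i(x)\le\hat f(x)-\delta$ whenever $i\notin I$ and $\hat f(x)\le\inf\hat f+\delta$.

For $m=1$ this is the property studied in [24, Section 4].

**Corollary 4.1.** *Let $X$ be purely $m$-unrectifiable and of σ-finite $\mathcal H^m$ measure. Then $\mathcal F_m$ is open and dense in $\mathcal M_n$. A generic problem has a unique solution, and at most $m$ functions are active there. If $X$ is compact, the last conclusion also holds outside a Haar null set.*

*Proof.* If $f$ satisfies (P3) and $\|g-f\|\le\delta/4$, then $g$ satisfies (P3) with $\delta/2$. So $\mathcal F_m$ is open.

By (b), the problems with at most $m$ active functions at every point are dense. Let $f$ be one of them, let $\epsilon>0$, and put $\rho_1=\min\{\rho,1\}$. Ekeland's principle [12] gives a point $\bar x$ which minimizes $\hat f+\epsilon\rho_1(\cdot,\bar x)$. Add $2\epsilon\rho_1(\cdot,\bar x)$ to every component of $f$. The active sets do not change, and now all minimizing sequences converge to $\bar x$. By continuity the new problem lies in $\mathcal F_m$, which is therefore dense.

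The same perturbation shows that, for each $k$, the open set of problems for which some set $\{\hat f\le\inf\hat f+\delta\}$ has diameter less than $1/k$ is dense. Since $X$ is complete, a generic problem has a unique solution.

Now let $X$ be compact, with a dense sequence $(x_k)$, and put $\psi_k=2^{-k}\rho_1(\cdot,x_k)$. Give $[0,1]^{\mathbb N}$ the product Lebesgue measure. For any $f$, the function

$$V(t)=\min\Big(\hat f+\sum_k t_k\psi_k\Big)$$

is concave in each variable, so all its partial derivatives exist for almost every $t$. For such $t$, every minimizer $x$ satisfies $\psi_k(x)=\partial_kV(t)$ for all $k$, and hence is unique. Thus the $F_\sigma$ set of problems with several solutions is Haar null. Its union with $\mathcal T_m$ is Haar null too, as is seen by convolving the two measures. □

## 5. A single active function

In this section $X$ is compact and $n\ge2$. Nothing is assumed about Hausdorff measure. Put $\mathbf 1=(1,\dots,1)$. For $f\in\mathcal M_n$, let $T(f)$ be the set of all $b\in\mathbb R^n$ for which $f+b$ has a solution with all $n$ functions active.

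**Proposition 5.1.** *If $X$ is purely 1-unrectifiable, then $|T(f)|=0$ for a generic $f\in\mathcal M_n$.*

*Proof.* The set $T(f)$ is invariant under translation by $\mathbb R\mathbf 1$. Put $\tau(f)=\mathcal H^{n-1}(T(f)\cap\mathbf 1^\perp)$. The multifunction $f\mapsto T(f)\cap\mathbf 1^\perp$ is locally bounded and has a closed graph, so $\tau$ is upper semicontinuous. It suffices to show that $\tau$ has infimum zero on every neighborhood of a given $f$.

Fix $\epsilon\in(0,1)$, and put $R=\|f\|+1$, $Q=(-R,R)^n$ and $a=\epsilon/(2R)$. For $g\in\mathcal M_n$ let $\Omega_g=g(X)+[0,\infty)^n$. Then

$$\Omega_g=\{y+t\mathbf 1:\ y\perp\mathbf 1,\ t\ge\min_x\max_i(g_i(x)-y_i)\}.$$

So $\partial\Omega_g$ is a Lipschitz graph, with a constant independent of $g$. Let $\nu$ be the inner unit normal, and define

$$P(g)=\mathcal H^{n-1}(Q\cap\partial\Omega_g),\qquad J(g)=\int_{Q\cap\partial\Omega_g}\nu_1^2(1-\nu_1^2)\,d\mathcal H^{n-1}.$$

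The functional $P$ is bounded. Being a perimeter in an open set, it is lower semicontinuous under uniform convergence of $g$.

Let $\operatorname{lip}u$ be the limit, as $s\to0$, of the Lipschitz constant of $u$ at distances at most $s$. Let $\mathcal G$ consist of the maps $g=(f_1+u,f_2,\dots,f_n)$ with

$$\sup|u|<\epsilon,\qquad\operatorname{Lip}u<\epsilon,\qquad\operatorname{lip}u<\epsilon/2.\tag{5.1}$$

We show that

$$\inf_{\mathcal G}J=0.\tag{5.2}$$

Let $g\in\mathcal G$. For a natural number $j$ put $\zeta(t)=\operatorname{dist}(t,(R/j)\mathbb Z)$ and

$$\Theta^\pm(z)=(z_1\pm a\zeta(z_1),z_2,\dots,z_n).$$

These maps preserve $Q$ and the coordinatewise order, and $\Omega_{\Theta^\pm\circ g}=\Theta^\pm(\Omega_g)$.

Every Lipschitz function $p$ on $X$ is 0-flat, since otherwise some set $p(\gamma(D))$, and hence $\gamma(D)$, would have positive length. So for small $\eta>0$, Proposition 2.1 gives an $R$-Lipschitz function $q$ with $|q-g_1|\le\eta$ and $\operatorname{lip}q\le\eta$.

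Choose $s>0$ and $e<\epsilon/2$ such that $u$ is $e$-Lipschitz at distances at most $s$, and consider $u^\pm=u\pm a\,\zeta\circ q$. At distances at most $s$, its Lipschitz constant is at most $e+\epsilon/2$. At larger distances it is at most $\operatorname{Lip}u+R/(js)$. Also $|u^\pm-u|\le R/j$ and $\operatorname{lip}u^\pm\le e+\eta$. Thus, for one large $j$ and all small $\eta$, the functions $u^\pm$ satisfy (5.1). Letting $\eta\to0$ and using lower semicontinuity, we obtain

$$P(\Theta^\pm\circ g)\le\sup_{\mathcal G}P.$$

By the area formula,

$$P(\Theta^\pm\circ g)=\int_{Q\cap\partial\Omega_g}\big(\nu_1^2+(1\pm a\zeta'(z_1))^2(1-\nu_1^2)\big)^{1/2}\,d\mathcal H^{n-1}.$$

On the finitely many hyperplanes where $\zeta'(z_1)$ is undefined, $\nu_1^2=1$ a.e. and the integrand is 1. Elsewhere $|\zeta'|=1$. On $[1/2,3/2]$, the second derivative of $t\mapsto(\nu_1^2+t^2(1-\nu_1^2))^{1/2}$ is at least $\nu_1^2(1-\nu_1^2)/4$. Averaging over the two signs gives

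$$P(g)+a^2J(g)/8\le\sup_{\mathcal G}P,$$

and (5.2) follows.

Define the symmetric invertible map $Bz=z+\epsilon\langle z,\mathbf 1\rangle\mathbf 1$. Let $g\in\mathcal G$ and $b\in T(Bg)\cap\mathbf 1^\perp$. Let $x$ be a solution of $Bg+b$ with all functions active, and put $z=g(x)\in Q$. Then $-b$ is the orthogonal projection of $z$ onto $\mathbf 1^\perp$.

Since $x$ is a solution and $B$ has nonnegative entries, $\Omega_g$ does not meet the cone $z-B^{-1}(0,\infty)^n$. Hence $z\in\partial\Omega_g$. If $\partial\Omega_g$ has a tangent plane at $z$, it also follows that $B^{-1}\nu$ has nonnegative coordinates. Writing $h$ for their sum, we have $\epsilon h\le\nu_i\le2h$ for all $i$, and so $\nu_i\ge\epsilon/(2\sqrt n)$. Since $1-\nu_1^2\ge\nu_2^2$, we conclude that

$$\tau(Bg)\le16n^2\epsilon^{-4}J(g).$$

By (5.2) the right side can be made arbitrarily small, while $\|Bg-f\|\le2\epsilon+n\epsilon(\|f\|+2)$. As $\epsilon$ is arbitrary, the proof is complete. □

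**Theorem 5.1.** *Let $X$ be a compact metric space and let $n\ge2$. Then $X$ is purely 1-unrectifiable if and only if, for a generic $f\in\mathcal M_n$ and almost every $b\in\mathbb R^n$, exactly one function is active at each local solution of $f+b$. In this case $\mathcal F_1$ is open and dense.*

*Proof.* The "if" part follows from Proposition 4.1 with $m=1$.

For the converse, fix a countable family of closed balls whose interiors form a base of $X$. Let $x$ be a local solution of $f+b$ whose active set $I$ has at least two elements. Then $x$ solves the problem $(f_i+b_i)_{i\in I}$ on some ball $Y$ of the family, with all functions active. There are countably many pairs $(I,Y)$. For each of them, $f\mapsto(f_i|_Y)_{i\in I}$ is a continuous linear surjection between Banach spaces, and hence is open. It remains to apply Proposition 5.1 to each pair.

The assertion about $\mathcal F_1$ is proved as in Corollary 4.1, taking for $\bar x$ a solution with one active function. □

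## 6. Stable ties on unrectifiable spaces

When $\mathcal T_m$ has interior points, the properties (b), (c) and (d) of Theorem 4.1 all fail. We show that for $m\ge2$ this can happen on compact purely $m$-unrectifiable spaces.

**Proposition 6.1.** *Let $X$ be compact and let $n>m$. Assume that $\pi\in\mathcal M_m$, that $0$ is an interior point of $\pi(X)$, and that*

$$\operatorname{dist}(x,\pi^{-1}(u))\le|\pi(x)-u|\quad\text{for all }x\in X,\ u\in\pi(X).\tag{6.1}$$

*Then $\mathcal T_m$ has nonempty interior in $\mathcal M_n$.*

*Proof.* Put $f_i=\langle v_i,\pi\rangle$ for $i\le m+1$, and $f_i=-1$ for $i>m+1$. There is $a>0$ with $\langle v_i,v_j\rangle=-a|v_j|$ for $i\ne j$. Let $\|g-f\|<\epsilon$, where $\epsilon<\min\{a,1/2\}$ is small, and let $x$ be a solution of $g$. No index $i>m+1$ is active. By (4.1), $|\pi(x)|\le2\epsilon$, so $\pi(x)$ is interior to $\pi(X)$.

Assume that some $j\le m+1$ is inactive at $x$. For small $t>0$, (6.1) gives $y$ with $\pi(y)=\pi(x)+tv_j/|v_j|$ and $\rho(x,y)\le t$. From $x$ to $y$, every active function decreases by at least $(a-\epsilon)t$, and the inactive ones stay below $\hat g(x)$. This contradicts the choice of $x$. □

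Both examples use the following consequence of Lebesgue density. Let $u$ be a density point of a compact set $D\subset\mathbb R^m$, and let $v$ be a unit vector. As $h\to0$, there are chains $u=u_0,u_1,\dots,u_l$ in $D$ which have steps $o(h)$, stay within $o(h)$ of the segment $[u,u+hv]$, and end at $u_l=u+hv+o(h)$. We call them *chains along $v$*.

The first example is suggested by Laakso's spaces [17] and the Lipschitz light maps of [7]. For open maps which raise dimension, see [23].

**Theorem 6.1.** *There is a compact metric space of topological dimension one which is purely $m$-unrectifiable for all $m\ge2$, and for which $\mathcal T_m$ has nonempty interior in $\mathcal M_n$ whenever $n>m\ge1$.*

*Proof.* Let $Q=\{c\in\ell_\infty:|c_i|\le1/i\text{ for all }i\}$ and $\mathbb T=\mathbb R/\mathbb Z$. For $k\ge1$ put

$$r_k=2^{-k},\qquad W_k=r_k(\mathbb Z+1/2)\subset\mathbb T,\qquad d_k(t)=\operatorname{dist}(t,W_k).$$

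Let $\ell_k(t)\in[0,r_k)$ be the time elapsed at $t$ since the last point of $W_k$. Choose a finite $r_k$-net $A_k$ in $Q$.

Let $X$ consist of all points $(t,c,z_1,z_2,\dots)$, with $t\in\mathbb T$, $c\in Q$ and $z_k\in\ell_\infty(A_k)$, such that for each $k$ there is a *label* $a\in A_k$ satisfying

$$z_k=d_k(t)1_{\{a\}},\qquad\|c-a\|\le r_k+\ell_k(t).\tag{6.2}$$

Give $X$ the supremum of the coordinate distances. For $t\in W_k$, condition (6.2) says only that $z_k=0$, and outside $W_k$ the function $\ell_k$ is continuous. So the condition is closed. Since $\|z_k\|\le r_k$, the space $X$ is compact.

Starting from any point of $X$, let $t$ increase at unit speed while $c$ moves at unit speed along a segment to a given $c'\in Q$. Keep the $k$th label fixed, except at times in $W_k$, when it is replaced by a point of $A_k$ within $r_k$ of the current $c$. This is a 1-Lipschitz path in $X$. Hence $\pi=(c_1,\dots,c_m)$ satisfies the hypotheses of Proposition 6.1 for every $m$.

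Next we prove the following property.

(P4) If a chain in $X$ has steps shorter than $r_k/16$, and its $t$-coordinates stay within $r_k/16$ of the initial value $t_0$, then its endpoints are at distance at most $4r_k$.

If $d_i(t_0)\ge r_k/8$, then $d_i\ge r_k/16$ along the chain. The $i$th label therefore cannot change, and $z_i$ varies by at most $r_k/16$ from its initial value. If $d_i(t_0)<r_k/8$, then $z_i$ varies by at most $3r_k/16$. The first case occurs for $i=k$ or $i=k+1$, because $\operatorname{dist}(W_k,W_{k+1})=r_k/4$. By (6.2), $c$ then stays within $2r_k$ of a fixed label. This proves (P4).

By (P4), the fibers of $t:X\to\mathbb T$ are totally disconnected compact sets, so they have dimension zero. Hurewicz's theorem [14, Theorem VI 7] gives $\dim X\le1$. Equality holds because $X$ contains nonconstant paths.

Finally, assume that $\gamma:D\to X$ is bi-Lipschitz, where $D\subset\mathbb R^m$ is compact, $|D|>0$ and $m\ge2$. Choose a density point $u$ at which $t\circ\gamma$ is differentiable relative to $D$, and a unit vector $v$ in the kernel of the derivative. Fix $M>0$ and take chains along $v$ with $h=Mr_k$. For large $k$, (P4) applies to their images and gives $\rho(\gamma(u),\gamma(u_l))\le4h/M$. For large $M$ this contradicts the bi-Lipschitz property. □

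The second example shows that σ-finiteness cannot be replaced by a bound in any smaller Hausdorff gauge. Branched double covers at infinitely many scales were used by Schioppa [20] to construct unrectifiable normal currents.

**Theorem 6.2.** *Let $m\ge2$, and let $\varphi:(0,\infty)\to(0,\infty)$ be nondecreasing with $\varphi(r)/r^m\to0$ as $r\to0$. There is a compact purely $m$-unrectifiable space $X$ with $\mathcal H^\varphi(X)=0$ for which $\mathcal T_m$ has nonempty interior in $\mathcal M_n$ for every $n>m$.*

*Proof.* Choose $r_k\in(0,1)$ decreasing to zero so fast that $2^kr_k^{-m}\varphi(5r_k)\to0$. Define $\Lambda(re^{i\alpha})=re^{2i\alpha}$ on $\mathbb C$, and $\xi(c)=\sin c_1+i\sin c_2$ on $\mathbb R^m$. Let

$$X=\{(c,z_1,z_2,\dots)\in[-1,1]^m\times\mathbb C^{\mathbb N}:\ \Lambda(z_k)=r_k\xi(c/r_k)\text{ for all }k\},$$

with the metric $\max\{|c-c'|,\sup_k|z_k-z_k'|\}$. This space is compact. Halving angles shows that

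$$\operatorname{dist}(z,\Lambda^{-1}(w))\le|\Lambda(z)-w|\quad\text{for all }z,w\in\mathbb C.\tag{6.3}$$

Since $\xi$ is 1-Lipschitz, the coordinate map $c$ satisfies (6.1), and Proposition 6.1 applies.

Take an $r_k$-net of the cube with $O(r_k^{-m})$ points. Each point of $X$ lies within $r_k$ of the fiber of $c$ over a point of the net. Each fiber splits, according to $z_1,\dots,z_k$, into at most $2^k$ sets of diameter at most $3r_k$. So $X$ is covered by $O(2^kr_k^{-m})$ sets of diameter at most $5r_k$, and $\mathcal H^\varphi(X)=0$.

Assume that $\gamma:D\to X$ is bi-Lipschitz, where $D\subset\mathbb R^m$ is compact and $|D|>0$. Let $u$ be a density point at which $c\circ\gamma$ has a derivative $B$ relative to $D$.

Suppose first that $B$ is invertible. Extend $z_k\circ\gamma$ to maps $Z_k:\mathbb R^m\to\mathbb C$ with a common Lipschitz constant. Along a subsequence, $Z_k(u+r_ky)/r_k$ converges locally uniformly to a continuous map $Z(y)$, and $c(\gamma(u))/r_k$ converges to some $a$ modulo $2\pi\mathbb Z^m$. Since $u$ is a density point,

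$$\Lambda(Z(y))=\xi(a+By)\quad\text{for all }y\in\mathbb R^m.$$

Let $a+By$ run once around the unit circle of the first coordinate plane. The right side has winding number one about $0$, while the left side has even winding number. This is impossible.

Hence $Bv=0$ for a unit vector $v$. Fix $\epsilon>0$ and take a chain along $v$. For small $h$, its image has steps at most $\epsilon h$, and $c$ stays within $\epsilon h$ of its initial value. By (6.3), each coordinate $z_k$ stays within $\epsilon h$ of the set $\{z,-z\}$, where $z$ is its initial value. If $|z|>2\epsilon h$, it cannot pass from one of these two discs to the other. Otherwise it stays within $5\epsilon h$ of $z$. Therefore $\rho(\gamma(u),\gamma(u_l))\le5\epsilon h$, which is a contradiction for small $\epsilon$. □

If $\varphi(r)=r^m/\log(1/r)$ for small $r$, the space in Theorem 6.2 has Hausdorff dimension exactly $m$.
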